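# Sharp Limits of Average EBIC Selection from Posterior Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average extended BIC (AEBIC) of Xue, Luo and Liang was designed to select a model from posterior samples, but its consistency was proved for exact posterior expectations. We determine how far consistency extends to the sample-based rule. We treat linear and logistic regression with $p\ge n$ predictors, $s$ of them active, and the original prior with $\gamma>1$. Our boundedness, sparse eigenvalue, growth and signal conditions make the exact criterion consistent. For independent posterior draws, we find the sharp condition under which the rule is correct at every run length. If the minimum number of visits required of a candidate model is fixed, this condition forces $s=O(\log p)$. For such a cutoff and $s/\log p\to\infty$, the rule fails with probability tending to one at run lengths from a power of $p$ up to $e^{(1-\epsilon)cs}$. It is consistent beyond $e^{(1+\epsilon)cs}$, and $c$ is explicit. For $s$ proportional to $\log p$, success and failure can alternate as the run is lengthened. We also prove failure up to exponential run lengths for the birth, death and update sampler started in equilibrium, with any fixed thinning and cutoff.

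**Keywords:** Asymptotic Consistency; Generalized Linear Model; Large Deviations; Posterior Mean Deviance; Reversible Jump MCMC.

## 1 Introduction

Information criteria compare models by adding a complexity penalty to a deviance. Let $\ell$ be the log-likelihood of $n$ observations, and let $S$ be a subset of $p$ candidate predictors. The extended BIC (Chen and Chen, 2008, 2012) is
$$\mathrm{EBIC}(S)=-2\ell(\hat\beta_S)+\lambda|S|,\qquad \lambda=\log n+2\gamma\log p,$$
where $\hat\beta_S$ is the maximum likelihood estimate. To obtain a criterion suited to Markov chain Monte Carlo (MCMC), Xue, Luo and Liang (2017) replaced the first term by the posterior mean deviance:
$$\mathrm{AEBIC}(S)=-2E\{\ell(\beta)\mid y,S\}+\lambda|S|.$$
Their Theorem 2 gives consistency for $\gamma>1$, and allows the true model size $s$ to grow as a power of $n$.

Their procedure, however, does not evaluate this expectation. It runs one sampler across models, averages the deviance over the visits to each model, and minimizes the resulting estimates. Their experiments also discard models whose visit counts do not exceed a fixed cutoff. The natural improvement of their theorem would be to prove consistency for this procedure.

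The sharper theory available for high-dimensional generalized linear models (Barber and Drton, 2015; Lee et al., 2025; Li and Lu, 2026) concerns exactly evaluated criteria or posterior probabilities. Monte Carlo error has been studied for individual deviance-based criteria (Zhu and Carlin, 2000; Raftery et al., 2007), and for estimated model probabilities (Heck et al., 2019). Optimizing noisy estimates is also known to favor lucky candidates (Smith and Winkler, 2006). We know of no earlier result that determines when such noise destroys the consistency of a posterior-averaged criterion.

We show that the improvement is impossible once $s$ exceeds an explicit multiple of $\log p$, unless the cutoff grows. Our results hold for linear and logistic regression under conditions (B1)–(B4) below.

- For independent posterior draws, Theorem 1 gives the sharp relation between $s$ and the cutoff that makes the rule correct at all run lengths.
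- For independent draws and a fixed cutoff, Theorem 2 gives the phase diagram when $s$ is proportional to $\log p$. Theorem 3 gives the exact exponential run length at which consistency returns when $s/\log p\to\infty$.
- Theorem 4 proves the exponential lower bound for the basic reversible jump sampler of Xue et al., started in equilibrium.

The obstruction differs from slow mixing, as studied by Yang et al. (2016). It occurs under perfect sampling from a posterior that concentrates on the true model.

Section 2 explains the mechanism informally. Section 3 treats independent draws, Section 4 treats the reversible jump sampler and an example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Intuitions on the Sample-Based AEBIC

Let $\Pi$ be the joint posterior of $(S,\beta)$, and let $S^*$ be the true model. For a run length $T$ and a cutoff $m\ge1$, the rule is as follows.

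(a) *Record $T$ states $(S^{(t)},\beta^{(t)})$ from a sampler with target $\Pi$. Let $N_S$ count those with model $S$.*

(b) *Call $S$ eligible if $N_S\ge m$. For eligible $S$, compute*
$$\widehat{\mathrm{AEBIC}}(S)=-\frac{2}{N_S}\sum_{t:S^{(t)}=S}\ell(\beta^{(t)})+\lambda|S|.$$

(c) *Let $\hat S_T$ be an eligible minimizer. If no model is eligible, the rule fails.*

The case $m=1$ is the procedure in Section 2 of Xue et al.

The following argument is heuristic. Within a model of size about $s$, the negative log-likelihood of a posterior draw is approximately a shifted Gamma$(s/2)$ variable (Raftery et al., 2007). An average of $m$ draws therefore falls $x$ below its mean with probability about $e^{-mJ_s(x)}$, where
$$J_s(x)=-x-\frac s2\log\Big(1-\frac{2x}{s}\Big),\qquad 0\le x<s/2.$$
We set $J_s=0$ on $(-\infty,0)$ and $J_s=\infty$ on $[s/2,\infty)$, and write $J=J_s$. This function is convex, decreases with $s$, and satisfies $J(x)\ge x^2/s$ for $x\ge0$.

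Adding $k$ false variables costs about $x=k\lambda/2$ in half the criterion, and multiplies the posterior probability by about $e^{-x}$. A run of length $T\approx e^x$ thus visits such models only a few times each. On the scale $x\asymp s$ there are about $(p/s)^k=e^{\alpha x}$ of them, where $\alpha=2\log(p/s)/\lambda$. One of them should overtake $S^*$ whenever
$$\alpha x>mJ(x).$$
A longer run removes these competitors, but it also discovers a larger family of new ones. The process ends only when $\log T$ is proportional to $s$.

## 3 Asymptotic Consistency and Inconsistency

The responses are independent, with densities proportional to $\exp\{y_iz_i^\top\beta^*-\psi(z_i^\top\beta^*)\}$ with respect to a base measure. Either $\psi(t)=t^2/2$ (linear regression with unit variance) or $\psi(t)=\log(1+e^t)$ (logistic regression). The design $Z=(z_{ij})$ is deterministic, $S^*$ is the support of $\beta^*$, and $s=|S^*|\ge1$.

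We use the prior of Liang et al. (2013), as adopted by Xue et al.:
$$\pi(S)\propto(\sqrt{2\pi}\,p^\gamma)^{-|S|}1\{|S|\le q\},\qquad \beta_S\mid S\sim N\Big(0,\frac{e^{C_0/|S|}}{2\pi}I\Big).$$
The constants $\gamma>1$ and $C_0>0$ are fixed. **All results assume the following conditions**, for some constant $M$.

(B1) $|z_{ij}|\le M$ and $|\beta_j^*|\le M$ for all $i,j$. In the logistic case, also $|z_i^\top\beta^*|\le M$.

(B2) The eigenvalues of $Z_S^\top Z_S/n$ lie in $[1/M,M]$ whenever $|S|\le2q$.

(B3) $p\ge n$, $q\ge2s$, $q/\log^2p\to\infty$ and $q^5\log p=o(n)$.

(B4) $n\min_{j\in S^*}(\beta_j^*)^2/(q\log p)\to\infty$.

Condition (B2) allows correlated predictors. When $q\ge\log^2p$, the last part of (B3) follows from the growth condition $q^6\log^2n=o(n\log p)$ of Xue et al. Condition (B4) is weaker than their signal condition (A7). Note that $\lambda\asymp\log p$.

Throughout, $T$ and $m$ are deterministic. The probabilities in the theorems cover both the data and the simulation.

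Put
$$w_i=\psi''(z_i^\top\beta^*),\qquad W_i=\frac{y_i-\psi'(z_i^\top\beta^*)}{\sqrt{w_i}},\qquad \tilde z_j=(\sqrt{w_i}\,z_{ij})_{i\le n}.$$
Let $P_S$ project onto the span of $\{\tilde z_j:j\in S\}$. Let $\mathcal O_k$ consist of the supersets of $S^*$ with $k$ additional variables, and let $\mathcal O=\bigcup_{k=1}^{q-s}\mathcal O_k$. For $S\in\mathcal O_k$, define
$$R_S=\tfrac12\|(P_S-P_{S^*})W\|^2,\qquad \Delta_S=k\lambda/2-R_S.$$
The *score* of any state is
$$H(S,\beta)=\ell(\beta^*)-\ell(\beta)+\tfrac12\|P_{S^*}W\|^2+(|S|-s)\lambda/2.$$
The rule selects the eligible model with the smallest average score. For $S\supseteq S^*$, write $\xi=H-\Delta_S$.

**Lemma 1** (Posterior approximation). *There are $c>0$ and a deterministic $\zeta=o(\lambda)$ such that the following hold uniformly, on a data event $\mathcal E$ of probability tending to one.*

*(i) For $S\in\mathcal O_k$ with $1\le k\le q-s$, we have $ck\lambda\le\Delta_S\le k\lambda/2$ and $\Pi(S)=e^{-\Delta_S+O(k)}$. Moreover, $1-\Pi(S^*)=o(1/q)$.*

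*(ii) If $|S|\le q$ and $S\not\supseteq S^*$, then $H(S,\beta)\ge6q\lambda$ for every $\beta$ supported on $S$.*

*(iii) For $S\in\mathcal O\cup\{S^*\}$ and $t\ge-1/2$,*
$$\log E(e^{-t\xi}\mid y,S)\le-\tfrac12|S|\log(1+t)+\zeta|t|.$$

Letting $t\to0$ from both sides gives $E(H\mid y,S)=\Delta_S+|S|/2+O(\zeta)$. Hence the exact AEBIC and the posterior are both consistent in every setting considered here.

The next two lemmas count the competitors and measure their fluctuations.

**Lemma 2** (Number of competitors).

*(i) For fixed $\theta\in(0,1)$ and $S\in\mathcal O_k$ with $1\le k\le q-s$, we have $E(e^{\theta R_S};\mathcal E)\le C_\theta^k$.*

*(ii) For any sequence $1\le k\le q-s$, with probability tending to one at least half of the models in $\mathcal O_k$ have $R_S\le k\sqrt\lambda$.*

*(iii) Fix $k\ge1$, and let $v=v_n\in[0,1)$ be bounded away from 1. With probability tending to one, at least $p^{k(1-v)-o(1)}$ models in $\mathcal O_k$ have $R_S=(kv+o(1))\log p$.*

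**Lemma 3** (Sample averages). *Fix data in $\mathcal E$ and $S\in\mathcal O_k$, with $0\le k\le q-s$. Let $\bar\xi_j$ be the average of $\xi$ over the first $j$ independent draws from $\Pi(\cdot\mid S)$.*

*(i) $\Pr(\bar\xi_j\le s/2-x\text{ for some }j\ge m)\le e^{-mJ(x-\zeta)}$.*

*(ii) Suppose that $m=O(s/\lambda)$, $k=o(x)$, and $c\lambda\le x\le(1/2-c)s$ for some constant $c>0$. Then, uniformly in $S$,*
$$\Pr(\bar\xi_m\le s/2-x)\ge\exp\{-(1+o(1))mJ(x)-o(\lambda)\}.$$

*(iii) Put $\zeta'=\zeta+\sqrt\lambda$. If $S=S^*$, then with probability tending to one $|\bar\xi_j-s/2|\le\zeta'$ for all $j\ge q$.*

Our first theorem decides when the run length can be ignored. Define
$$\Lambda=\min_{0\le x\le\lambda/2}\{mJ(x)+\lambda/2-x\}=
\begin{cases}
\frac\lambda2-\frac s2\{1-m\log(1+\frac1m)\},&s\le(m+1)\lambda,\\[2pt]
mJ(\lambda/2),&s>(m+1)\lambda.
\end{cases}$$

**Theorem 1** (Consistency at every run length). *Let the draws be independent, and let $m=m_n\ge1$ be arbitrary. Then*
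$$\Pr(\hat S_T=S^*\text{ for all }T\ge2m)\longrightarrow
\begin{cases}1,&\text{if }\liminf\Lambda/\log p>1,\\0,&\text{if }\limsup\Lambda/\log p<1.\end{cases}$$

**Remark:**

- For the original rule, $m=1$, and $1<\gamma\le2$, the critical sparsity is
$$s=\frac{\log n+2(\gamma-1)\log p}{1-\log2}.$$
- When $s/\log p\to\infty$, the critical cutoff is $m\sim s/(2\lambda-4\log p)$ if $\lambda\le4\log p$. Otherwise it is $m\sim4s\log p/\lambda^2$.
- Since $\Lambda\ge\lambda/2-s/(4m)$, the choice $m=\lceil q/\log n\rceil$ always suffices for independent draws. It requires no knowledge of $s$.

We next identify the run lengths at which the rule fails.

**Theorem 2** (Polynomial run lengths). *Let the draws be independent and $m$ be fixed. Suppose that*
$$\frac{\lambda}{2\log p}\to a,\qquad\frac{s}{\log p}\to\sigma\in(0,\infty),\qquad\frac{\log T}{\log p}\to\tau\in(0,\infty),$$
*where $\tau/a$ is not an integer. Put*
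$$\Phi(\tau)=\tau-(a-1)\lceil\tau/a\rceil-mJ_\sigma(\tau).$$
*Then $\Pr(\hat S_T=S^*)$ tends to 1 if $\Phi(\tau)<0$, and to 0 if $\Phi(\tau)>0$.*

For larger true models, assume
$$s/\log p\to\infty,\qquad 2\log(p/s)/\lambda\to\alpha.\tag{1}$$
By (B3), any such limit lies in $(0,1)$. Let $\rho_m$ be the unique solution in $(0,1)$ of
$$1-\rho=e^{-(1+\alpha/m)\rho}.\tag{2}$$

**Theorem 3** (Exponential run lengths). *Let the draws be independent and $m$ be fixed. Assume (1), and fix $\epsilon\in(0,1)$.*

*(i) There is a constant $K$ such that $\Pr(\hat S_T=S^*)\to0$ whenever*
$$p^K\le T\le\exp\{(1-\epsilon)\rho_ms/2\}.$$
*If also $\log T/\log p\to\infty$, then with probability tending to one $\hat S_T$ contains $S^*$ and at least $(2-o(1))\log T/\lambda$ false variables.*

*(ii) If $T\ge\exp\{(1+\epsilon)\rho_ms/2\}$, then $\Pr(\hat S_T=S^*)\to1$.*

These thresholds hold for every design and coefficient sequence satisfying (B1)–(B4). No fixed value of $\gamma>1$ removes the failure.

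## 4 Applications to Generalized Linear Models

### 4.1 The Reversible Jump Sampler

We now consider the reversible jump algorithm (Green, 1995) in Section 4.1 of Xue et al. Each step proposes one of three moves, to which we assign probability $1/3$ each.

- A *birth* adds a uniformly chosen excluded variable, with an $N(0,v_b)$ coefficient.
- A *death* removes a uniformly chosen included variable.
- An *update* adds an $N(0,v_u)$ increment to a uniformly chosen included coefficient.

The variances are fixed and positive; Xue et al. use $v_b=10^2$ and $v_u=0.5^2$. Proposals are accepted by the Metropolis–Hastings rule, and impossible moves are rejected.

**Theorem 4** (Reversible jump MCMC). *Assume (1). Start the sampler from $\Pi$, and record every $r$th state until $T$ states have been collected. Fix $r$, $m$ and $\epsilon\in(0,1)$. There is a constant $K$ such that $\Pr(\hat S_T=S^*)\to0$ whenever*
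$$p^K\le T\le\exp\{(1-\epsilon)\rho_1s/2\}.$$

No assumption on mixing between models is needed. The exponent involves $\rho_1$ whatever the cutoff, whereas $\rho_m$ decreases to zero as $m$ increases. The reason is that rejected proposals repeat a lucky state until its model becomes eligible.

### 4.2 An Explicit Example

Take linear regression with $p=n$ a power of two, $Z$ a Hadamard matrix, $q=2\lfloor n^{1/7}\rfloor$, and all nonzero coefficients equal to 1. For $s\le q/2$, conditions (B1)–(B4) hold. So do the growth and signal conditions in Theorem 2 of Xue et al. Let $m=1$.

For $\gamma=3/2$, the critical sparsity in Theorem 1 is approximately $6.52\log n$. If $s=q/2$, then $\alpha=3/7$ and $\rho_1\approx0.533$. Both samplers then fail for $n^K\le T\le e^{0.26s}$, while independent sampling succeeds for $T\ge e^{0.27s}$.

For $\gamma=5/2$ and $s\sim60\log n$, Table 1 exhibits four separate intervals of failure under independent sampling.

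Table 1: One-sided limits of $\Phi$ for $a=3$, $\sigma=60$ and $m=1$. Positive values mean failure.

| $\tau$ | 3 | 6 | 9 | 12 |
|---|---|---|---|---|
| $\Phi(\tau-)$ | 0.84 | 1.31 | 1.30 | 0.68 |
| $\Phi(\tau+)$ | −1.16 | −0.69 | −0.70 | −1.32 |

## 5 Conclusion

Under (B1)–(B4), exact AEBIC is consistent, but its sample-based version with a fixed cutoff is correct at every run length only up to logarithmic sparsity. For larger true models, a longer run can replace a correct answer by one with many false variables, and failure persists up to exponential run lengths. The samples do contain the answer, since a single posterior draw has model $S^*$ with probability tending to one. The loss comes from ranking rarely visited models by their average deviances.

For independent draws, a cutoff of order $s/\log p$ repairs the rule, and Theorem 1 gives the best constant. For the reversible jump sampler we have proved only the lower bound. A matching upper bound would require control of mixing between models.

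## Appendix A Technical Details

Positive constants $c,C$ may change between occurrences, and $n$ is sufficiently large. Write $\pi_S$ for the prior density of $\beta_S$, and $\tilde Z$ for the matrix with columns $\tilde z_j$. By (B3),
$$\eta:=(q^4\lambda^3/n)^{1/2}=o(\lambda/\sqrt q)=o(1).$$

### A.1 Proof of Lemma 1

The net argument below follows Chen and Chen (2012). Fractional moments are also used to sum over models by Li and Lu (2026).

**Preliminaries.** For $u=\tilde Z(\beta-\beta^*)$, we have
$$\ell(\beta)-\ell(\beta^*)=W^\top u-\varphi(u),\qquad\varphi(u)=\log Ee^{W^\top u}.$$
If $u$ lies in the span of at most $2q$ columns, (B1) and (B2) give $\|u\|_\infty\le C\sqrt{q/n}\,\|u\|$. Since $\psi'''$ is bounded and $w_i\ge c$, such vectors satisfy
$$\varphi(u)=\|u\|^2/2+O(\eta)\qquad\text{when }\|u\|^2=O(q\lambda).\tag{3}$$

For a unit vector $e$ in such a span, Chernoff's bound gives $\Pr(e^\top W\ge t)\le2e^{-t^2/2}$ for $0\le t\le\sqrt{2q\lambda}$. Apply this to a $\delta$-net, of size at most $(3/\delta)^k$, of the unit sphere in the range of $P_S-P_{S^*}$. For each fixed $\theta<1$, we obtain
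$$\Pr(R_S\ge x)\le C_\theta^ke^{-\theta x},\qquad S\in\mathcal O_k,\quad|S|\le2q,\quad0\le x\le q\lambda.\tag{4}$$

Fix $\gamma_1\in(1,\gamma)$. Let $\mathcal E_0$ be the event that $R_S\le\gamma_1k\log p$ for all these $S$, and that $\|P_{S^*}W\|^2\le q\lambda$. A union bound with $\theta\gamma_1>1$, together with Markov's inequality, gives $\Pr(\mathcal E_0)\to1$. On $\mathcal E_0$, these models satisfy $\Delta_S\ge ck\lambda$ and $\|P_SW\|^2\le3q\lambda$.

Integrating (4), with a slightly larger exponent than $\theta$, gives
$$E(e^{\theta R_S};\mathcal E_0)\le C_\theta^k,\qquad E\Big(\sum_{S\in\mathcal O_k}e^{-\theta\Delta_S};\mathcal E_0\Big)\le\frac{(C_\theta pe^{-\theta\lambda/2})^k}{k!}.\tag{5}$$
We now work on $\mathcal E_0$.

**Part (ii).** Consider the span of the columns in $S\cup S^*$. On its sphere $\|u\|=6\sqrt{q\lambda}$,
$$W^\top u-\varphi(u)\le(6\sqrt3-18)q\lambda+o(1)\le-7q\lambda.$$
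This function is concave and vanishes at zero, so the same bound holds outside the sphere. By (B2) and (B4), every $\beta$ that omits a true variable lies outside. Thus $H\ge7q\lambda-s\lambda/2\ge6q\lambda$.

**Part (iii).** The joint posterior density is proportional to
$$(n/2\pi)^{|S|/2}e^{-H(S,\beta)}\pi_S(\beta).\tag{6}$$
Fix $S\supseteq S^*$ with $d=|S|\le q$, and put
$$V=\tfrac12\|u-P_SW\|^2,\qquad B=\{V\le8q\lambda\}.$$
On $B$, (3) gives $\xi=V+O(\eta)$. Also $\pi_S(\beta)=\pi_S(\beta^*)e^{O(\eta)}$ there, because $\|\beta^*\|^2=O(s)$ and $\|\beta-\beta^*\|^2=O(q\lambda/n)$. Convexity gives $\xi\ge7q\lambda$ outside $B$.

Define
$$K_S=\pi_S(\beta^*)\det(\tilde Z_S^\top\tilde Z_S/n)^{-1/2}=e^{O(q)},\qquad d\mu_S=K_S^{-1}(n/2\pi)^{d/2}e^{-\xi}\pi_S\,d\beta.$$
Let $G\sim\mathrm{Gamma}(d/2)$, with unit scale. On $B$, the distribution of $V$ under $\mu_S$ has density $e^{O(\eta)}$ relative to that of $G$. Since $\pi_S$ integrates to one and $Ee^{3G/4}=2^d$,
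$$\int_{B^c}e^{\xi/2}d\mu_S\le e^{-2q\lambda},\qquad E(e^{G/2};G>8q\lambda)\le e^{-q\lambda}.\tag{7}$$
In particular, $\mu_S$ has total mass $e^{O(\eta)}$.

For $t\ge-1/2$, the integral of $e^{-t\xi}$ over $B^c$ is at most $e^{-2q\lambda}(1+t)^{-d/2}$. For negative $t$ this follows from (7), and for positive $t$ we also use $\xi\ge7q\lambda$. Therefore
$$\log E(e^{-t\xi}\mid y,S)\le-\tfrac d2\log(1+t)+O(\eta)(1+|t|).$$
This proves the claim for $|t|\ge q^{-1/2}$, with $\zeta=C\eta\sqrt q=o(\lambda)$.

For $|t|<q^{-1/2}$, let $f(x)=e^{-t(x-d/2)}-1$. Both $|f(x)|$ and $|f'(x)|$ are at most $|t|\sqrt q\,e^{2|x-d/2|/\sqrt q}$, and $Ee^{2|G-d/2|/\sqrt q}\le C$. The comparison on $B$ and (7) give
$$E\{f(\xi)\mid y,S\}=Ef(G)+O(\eta\sqrt q\,|t|).$$
Since $1+Ef(G)\ge1$, taking logarithms proves the claim.

**Part (i).** The integral of (6) over a model $S\in\mathcal O_k$ is $e^{-\Delta_S+O(\eta)}K_S$. The ratio $\pi_S(\beta^*)/\pi_{S^*}(\beta^*)$ is $e^{O(1)}$, because the normalizing constants agree and the precisions differ by $O(1/s)$. The ratio of determinants is the determinant of a $k\times k$ Schur complement with eigenvalues in $[c,C]$. Hence
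$$\Pi(S)/\Pi(S^*)=e^{-\Delta_S+O(k)}\le e^{-\theta\Delta_S}$$
for each fixed $\theta<1$.

Choose $\theta>\max(1/\gamma,1/2)$. By (5), the sum of these ratios over $\mathcal O$ is $O_p(n^{-1/4})=o_p(1/q)$. By part (ii), the integral of (6) over all underfitted models is at most $e^{-4q\lambda}$, whereas that over $S^*$ is $e^{O(q)}$. Part (i) therefore holds on an event $\mathcal E\subseteq\mathcal E_0$ of probability tending to one. ∎

### A.2 Proof of Lemma 2

Part (i) follows from (5). For part (ii), $ER_S=k/2$, so the expected proportion of models with $R_S>k\sqrt\lambda$ is at most $1/(2\sqrt\lambda)$. Markov's inequality gives the claim.

For part (iii), let $e_j$ be the unit vector along $(I-P_{S^*})\tilde z_j$, for $j\notin S^*$. Put $q'=\min(q,\lfloor\lambda^3\rfloor)$. By (B2), the Gram matrix of any $q'$ of these vectors has operator norm at most $C$, so each of its rows has Euclidean norm at most $C$. For each $j$, fewer than $q'$ other indices $i$ can therefore satisfy $|e_i^\top e_j|>2C/\sqrt{q'}$. Greedy selection gives a set $\mathcal A$ of at least $(p-s)/q'=p^{1-o(1)}$ indices with pairwise inner products $o(1/\lambda)$.

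We use a truncated second moment argument. Put $t=\sqrt{2v\log p}$ and
$$Y_j=\exp\{te_j^\top W-\varphi(te_j)\}\,1\{|e_j^\top W-t|\le\lambda^{1/4}\},\qquad j\in\mathcal A.$$
Under the exponentially tilted law, (3) shows that $\exp\{\pm(e_j^\top W-t)\}$ have bounded means. Thus $EY_j\to1$ uniformly. Also $Y_j\le p^{v+o(1)}$, and for $i\ne j$,
$$EY_iY_j\le\exp\{t^2e_i^\top e_j+O(\eta)\}=1+o(1).$$
Chebyshev's inequality gives $|\mathcal A|^{-1}\sum_jY_j\to1$ in probability. Hence at least $p^{1-v-o(1)}$ of the $Y_j$ are nonzero. Any $k$ of the corresponding vectors have Gram matrix $I+o(1)$. Adding their indices to $S^*$ therefore gives $R_S=(kv+o(1))\log p$. ∎

### A.3 Proof of Lemma 3

**Part (i).** By Lemma 1(iii), for $t\ge0$,
$$\exp\big[j\{-t\bar\xi_j+\tfrac s2\log(1+t)-\zeta t\}\big]$$
is a nonnegative supermartingale in $j$. Apply Ville's maximal inequality, and use
$$\sup_{t\ge0}\{\tfrac s2\log(1+t)-t(s/2-x)\}=J(x).$$

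**Part (ii).** For $A\ge1$ and $v\in(0,1)$, put $I=A\{-v-\log(1-v)\}$. The incomplete gamma series gives
$$\Pr\{\mathrm{Gamma}(A)\le A(1-v)\}=\sum_{i\ge0}\frac{e^{-A(1-v)}\{A(1-v)\}^{A+i}}{\Gamma(A+i+1)}.$$
Keep the terms with $i\le\sqrt A$. By Stirling's formula and $I\ge Av^2/2$, their sum is at least
$$ce^{-I}(1-v)^{\sqrt A}\ge c\exp\{-I-\sqrt{2I}-I/\sqrt A\}.\tag{8}$$

Let $\mu$ be the posterior law of $V$, and let $\nu$ be the law of $G$, both conditioned on $[0,8q\lambda]$. Set $x'=x+k/2+C\eta=(1+o(1))x$. Let $D$ be the event that the average of $m$ values is at most $d/2-x'$.

Conditioning makes $G$ stochastically smaller. We may therefore apply (8) with $A=md/2\to\infty$ and $I=mJ_d(x')\le(1+o(1))mJ(x)$. This yields
$$\nu^m(D)\ge\exp\{-(1+o(1))mJ(x)-o(\lambda)\}.$$

The density $d\nu/d\mu$ is $1+O(\eta)$ and has mean one. Its $l$th moment is thus at most $1+C_l\eta^2$ for each fixed $l>1$. By Hölder's inequality,
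$$\nu^m(D)\le\mu^m(D)^{1-1/l}e^{C_lm\eta^2}.$$
Here $m\eta^2=o(\lambda)$. Letting $l\to\infty$ slowly gives a lower bound of the same form for $\mu^m(D)$. By (7), all $m$ draws lie in $B$ with probability $1-o(1)$. For those draws, $D$ implies $\bar\xi_m\le s/2-x$.

**Part (iii).** For $|t|\le1/2$, Lemma 1(iii) gives
$$\log E(e^{-t(\xi-s/2)}\mid y,S^*)\le st^2+\zeta|t|.\tag{9}$$
Ville's inequality with $t=\pm1/q$ bounds the exceptional probability by $2e^{1-\sqrt\lambda}$. ∎

### A.4 Proof of Theorem 1

Condition on data in $\mathcal E$. Generate the model labels first, and then an independent sequence of parameter draws for each model. By Lemma 1(i), Lemma 3(iii) and Markov's inequality, the following hold with probability tending to one:

- The first $q$ labels are $S^*$.
- From then on, the average score of $S^*$ stays within $\zeta'$ of $s/2$.
- $S^*$ is eligible at every $T\ge2m$.

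Call an eligible $S\in\mathcal O$ a *threat* if its average score is at most $s/2+\zeta'$. Call it a *winner* if that average is below $s/2-\zeta'$. On the above event and for $T\ge2m$, Lemma 1(ii) shows that $\hat S_T=S^*$ if there is no threat. If there is a winner, then $\hat S_T$ is a threat. Lemma 3(i) gives
$$\Pr(S\text{ is ever a threat}\mid\text{labels})\le e^{-mJ(\Delta_S-2\zeta')}.\tag{10}$$

**Case 1: $\Lambda\ge(1+\epsilon)\log p$.** For $S\in\mathcal O_k$, put $x=\Delta_S-2\zeta'\in[0,k\lambda/2]$. By convexity,
$$mJ(x)\ge kmJ(x/k)\ge k\Lambda-R_S-2\zeta'.$$
Choose $\theta<1$ with $\theta(1+\epsilon)>1$. The right side of (10) is at most its $\theta$th power. By Lemma 2(i), its expected sum over $\mathcal O$, on $\mathcal E$, is at most
$$e^{2\zeta'}\sum_{k\ge1}(C_\theta pe^{-\theta\Lambda})^k\to0.$$

**Case 2: $\Lambda\le(1-\epsilon)\log p$.** Let $x$ attain the minimum defining $\Lambda$, and put $v=(\lambda/2-x)/\log p\in[0,1-\epsilon]$. Then $x\ge c\lambda$ and $mx^2/s\le mJ(x)\le\log p$. It follows that $m=O(s/\lambda)$ and $J(x)=O(s)$, so $x/s$ is bounded away from $1/2$.

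Lemma 2(iii) supplies $p^{1-v-o(1)}$ models in $\mathcal O_1$ with $\Delta_S=x+o(\lambda)$. Each is visited infinitely often. By Lemma 3(ii), each is a winner at its $m$th visit with probability at least $e^{-mJ(x)-o(\lambda)}$. These events are independent, and their probabilities sum to at least $pe^{-\Lambda-o(\lambda)}\to\infty$. One of them therefore occurs with probability tending to one. It occurs after time $q\ge2m$. ∎

### A.5 Proof of Theorem 2

We first record two facts, for fixed $m$ and $s,T\to\infty$.

**Fact 1.** *With probability tending to one, no model with $T\Pi(S)\ge s^2$ is a threat at time $T$.*

By (10), models with $\Delta_S\ge s$ cannot be threats. The remaining models have $O(s/\lambda)$ false variables, so there are at most $e^{Cs}$ of them. If $T\Pi(S)\ge s^2$, then $N_S\ge s^2/2$ except with probability $e^{-s^2/8}$. Also $J(\Delta_S-2\zeta')\ge c\lambda^2/s$. Lemma 3(i) bounds the total probability by $e^{Cs}(e^{-s^2/8}+e^{-cs\lambda^2})\to0$.

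**Fact 2.** *Let $\mathcal F\subseteq\mathcal O$ depend only on the data. Let $a_S$ be the probability that $m$ independent draws within $S$ have average score below $s/2-\zeta'$. If*
$$\max_{S\in\mathcal F}T\Pi(S)\to0,\qquad\sum_{S\in\mathcal F}\{T\Pi(S)\}^ma_S\to\infty,\tag{11}$$
*then there is a winner at time $T$ with probability tending to one.*

Indeed, $\Pr(N_S=m)=(1+o(1))\{T\Pi(S)\}^m/m!$ uniformly. For $S\ne S'$,
$$\Pr(N_S=N_{S'}=m)\le\{T\Pi(S)\}^m\{T\Pi(S')\}^m/(m!)^2.$$
Apply Chebyshev's inequality to the number of winners in $\mathcal F$ with exactly $m$ visits.

Now let $k=\lceil\tau/a\rceil$.

**Case 1: $\Phi(\tau)<0$.** By Lemma 1(i), a model in $\mathcal O$ with $T\Pi(S)<s^2$ has $\Delta_S\ge(\tau-o(1))\log p$. It therefore has at least $k$ false variables. Applying (5) with $\theta$ arbitrarily close to one, the total posterior probability of these models is at most $p^{-k(a-1)+o(1)}$, with probability tending to one.

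Each is visited with probability at most $T\Pi(S)$. By (10), the probability of a threat among them is at most $p^{\Phi(\tau)+o(1)}$, or smaller than any fixed power of $p$ if $\Phi(\tau)=-\infty$. Fact 1 covers the other models.

**Case 2: $\Phi(\tau)>0$.** Then $(a-1)k<\tau<ak$ and $\tau<\sigma/2$. Choose $\tau'>\tau$ close to $\tau$, and apply Lemma 2(iii) with $v=a-\tau'/k$. This gives at least $p^{\tau'-(a-1)k-o(1)}$ models with $\Delta_S=(\tau'+o(1))\log p$. The first condition in (11) holds. By Lemma 3(ii), the sum in (11) is at least
$$p^{\Phi(\tau')-m(\tau'-\tau)-o(1)}\to\infty.$$
Fact 2 completes the proof. ∎

### A.6 Proof of Theorem 3

Put $x_m=\rho_ms/2$. Equation (2) says that $mJ(x_m)=\alpha x_m$. The power series of $J$ shows that $J(x)/x^2$ increases. Hence
$$mJ(x)\le\alpha x^2/x_m\ \text{ for }0\le x\le x_m,\qquad mJ(x)\ge\alpha x^2/x_m\ \text{ for }x\ge x_m.\tag{12}$$

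**Part (i).** Set
$$\delta=\frac{\epsilon\alpha}{12m},\qquad k=\Big\lceil\frac{2(1+\delta)\log T}{\lambda}\Big\rceil,\qquad x=\frac{k\lambda}2.\tag{13}$$
For large $K$,
$$(1+\delta)\log T\le x\le(1+2\delta)\log T,\qquad(1+\delta)x\le(1-\epsilon/2)x_m.$$
In particular, $k=O(s/\lambda)$. Let $\mathcal F=\{S\in\mathcal O_k:R_S\le k\sqrt\lambda\}$. By Lemmas 1(i) and 2(ii), with probability tending to one,
$$\log|\mathcal F|\ge k\log(p/k)-o(x),\qquad\Delta_S=x-o(x),\qquad\Pi(S)=e^{-x+o(x)}\tag{14}$$
uniformly on $\mathcal F$. Thus $\max_{\mathcal F}T\Pi(S)\to0$.

Since $k\log(p/k)\ge k\log(p/s)=(\alpha+o(1))x$, Lemma 3(ii) and (12) bound the sum in (11) below by
$$\exp\{\alpha x-2m\delta x-(1-\epsilon/2)\alpha x-o(x)\}\to\infty.$$
By Fact 2, $\hat S_T$ is a threat with probability tending to one. Fact 1 then gives $\Pi(\hat S_T)<s^2/T$. Lemma 1(i) yields the stated number of false variables when $\log T/\log p\to\infty$.

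**Part (ii).** Choose $\alpha<\theta<\theta'<\min\{1,(1+\epsilon/2)\alpha\}$. A model in $\mathcal O$ with $T\Pi(S)<s^2$ has $\Delta_S-2\zeta'\ge(1+\epsilon/2)x_m$. By (12), $mJ(\Delta_S-2\zeta')\ge\theta'\Delta_S$. The probability of a threat among these models is therefore at most
$$e^{-(\theta'-\theta)x_m}\sum_{S\in\mathcal O}e^{-\theta\Delta_S}.$$
By (5), the last sum has expectation at most $\exp(C_\theta pe^{-\theta\lambda/2})$ on $\mathcal E$. This is $e^{o(s)}$ because $\theta>\alpha$. Since $x_m\asymp s$, the bound tends to zero in probability. Fact 1 covers the other models. ∎

### A.7 Proof of Theorem 4

We show that the chain enters some false model with a low score, remains there until it is eligible, and visits that model at no other time.

Define $\delta,k,x,\mathcal F$ as in Section A.6, using 1 in place of $m$ in (13). Condition on data in $\mathcal E$ for which (14) holds. Let $(X_t)$ be the chain, $\mathsf P$ its kernel, and $U$ the update kernel. Let $\Omega$ be the set of states with model $S^*$, and put $\Pi_*=\Pi(\cdot\mid\Omega)$ and $g=n^{-3}$.

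**Step 1: Mixing within the true model.** Write $\Pi_*\propto e^{-\Psi}$. The Gaussian prior and (B2) give $cI\preceq\nabla^2\Psi\preceq CnI$. We first show that
$$\operatorname{Var}_*f\le Cn\sum_jE_*\operatorname{Var}_*(f\mid\beta_{-j}).\tag{15}$$
This inequality is known, and Ascolani et al. (2024) prove a stronger entropy version. We include a short proof.

For smooth compactly supported $\phi$, let $L_j\phi=\partial_j^2\phi-\partial_j\Psi\,\partial_j\phi$ and $L=\sum_jL_j$. Integration by parts gives
$$E_*(L_j\phi)^2=E_*\{(\partial_j^2\phi)^2+\partial_j^2\Psi\,(\partial_j\phi)^2\},$$
$$E_*(L\phi)^2=E_*\{\|\nabla^2\phi\|_F^2+\nabla\phi^\top\nabla^2\Psi\,\nabla\phi\}.$$
Thus $\sum_jE_*(L_j\phi)^2\le CnE_*(L\phi)^2$. Since $E_*(L_j\phi\mid\beta_{-j})=0$, Cauchy–Schwarz bounds $\{E_*(fL\phi)\}^2$ by $E_*(L\phi)^2$ times the right side of (15). The functions $L\phi$ are dense in the mean-zero subspace of $L^2(\Pi_*)$ (see Cordero-Erausquin et al., 2004). This proves (15).

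We next use Theorem 1 of Andrieu et al. (2024) in dimension one. If the second derivative of a potential lies in $[l_0,l_1]$, with $l_0>0$, then random walk Metropolis with $N(0,1/l_1)$ increments has spectral gap at least $cl_0/l_1$, for a universal $c$.

Apply this to each full conditional, with $l_1=Cn$. The $N(0,v_u)$ density is at least $cn^{-1/2}$ times the $N(0,1/l_1)$ density. Comparison of Dirichlet forms and (15) show that $U$ has gap at least $cs^{-1}n^{-5/2}\ge3g$ on $\Omega$.

Gaussian random walk Metropolis kernels are positive semidefinite (Baxendale, 2005, Lemma 3.1). Hence so is $U$, and the spectrum of $\mathsf P$ lies in $[-2/3,1]$.

Now let $f$ vanish outside $\Omega$ and have mean zero. For every $\phi\in L^2(\Pi)$,
$$\langle f,\phi\rangle^2\le\|f\|^2\,\Pi(\Omega)\operatorname{Var}_*\phi\le g^{-1}\|f\|^2\langle\phi,(I-\mathsf P)\phi\rangle.$$
Take $\phi=\{(1+\iota)I-\mathsf P\}^{-1}f$ and let $\iota\downarrow0$. The integral of $(1-z)^{-1}$ against the spectral measure of $f$ is then at most $\|f\|^2/g$. Also $1-z^l\ge(1-z)/5$ on $[-2/3,1]$ for every integer $l\ge1$. Consequently,
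$$\operatorname{Var}\sum_{t=1}^Nf(X_{lt})\le CN\|f\|^2/g.\tag{16}$$

By (9), $E_*H=s/2+o(\lambda)$ and $\operatorname{Var}_*H=O(q^2)$. Apply (16) to $1_\Omega(H-E_*H)$, and use $\Pi(\Omega)\to1$. For $K\ge4$, the recorded average score of $S^*$ is $s/2+o_p(\lambda)$.

**Step 2: Paths to a low score.** Let
$$\Omega_0=\{\beta\in\Omega:H\le s/2-(1+\delta)x\}.$$
Lemma 3(ii) and (12) give
$$\Pi_*(\Omega_0)\ge e^{-(1-\epsilon/3)\alpha x},\qquad\text{and}\quad\Pi_*(\Omega_0)\ge e^{-o(x)}\ \text{ if }k<s/\lambda^2.\tag{17}$$

Put $h=\sqrt{k/(sn)}$. For $S\in\mathcal F$, an *$S$-loop* from $\beta\in\Omega_0$ consists of three consecutive stages:

1. The variables of $S\setminus S^*$ are added by $k$ births, in any order, with coefficients $b_j\in[-h,h]$.
2. The chain stays put for $rm$ steps.
3. These variables are removed by $k$ deaths, in any order.

The loop has length $D=2k+rm$ and ends at its starting state.

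Let $u=\tilde Z(\beta-\beta^*)$ at the starting state. Then $\|P_SW-u\|^2=\|P_{S^*}W-u\|^2+2R_S\le4s$. Also $\|\sum_jb_j\tilde z_j\|^2\le Ck^2/s$. By (3), the births change $\ell$ by $O(k)$ in total. The score during the second stage is therefore
$$H\le s/2-\delta x+O(k)\le s/2-\delta x/2.\tag{18}$$

We next bound the probability $\kappa_S(\beta)$ of this loop. Along it, $\|\beta\|^2=O(s)$, so consecutive coefficient prior densities have ratio $e^{O(1)}$. A birth that changes the log-likelihood by $\ell'$ has Metropolis–Hastings ratio of order $p^{1-\gamma}s^{-1}e^{\ell'}$. Its transition density is thus at least $cp^{-\gamma}s^{-1}e^{-|\ell'|}$. A specified death has probability at least $cs^{-1}e^{-|\ell'|}$.

During the second stage, the death of a true variable is proposed with probability at least $1/6$. By Lemma 1(ii) and (6), it is rejected with probability $1-o(1)$. This stage therefore has probability at least $7^{-rm}$.

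Fix the birth and death orders. If variable $j$ is added or removed while the other false variables present form the set $I$, then (3) gives
$$|\ell'|\le h|\tilde z_j^\top(P_SW-u)|+h\Big|\sum_{i\in I}b_i\tilde z_i^\top\tilde z_j\Big|+C.$$
The first terms sum to at most $Ch\sqrt{kns}=O(k)$. If the $b_i$ are independent and uniform on $[-h,h]$, each second term has mean at most
$$h^2\Big\{\sum_{i\in I}(\tilde z_i^\top\tilde z_j)^2\Big\}^{1/2}\le Cnh^2=O(1).$$
By Jensen's inequality, the integral of $\exp(-\sum|\ell'|)$ over the coefficients is at least $(2h)^ke^{-Ck}$. Summing over both orders gives
$$\kappa_S(\beta)\ge(k!)^2(chp^{-\gamma}s^{-2})^k\ge\kappa:=e^{-x}(ck/s)^{5k/2}.\tag{19}$$

**Step 3: Loops occur.** If an $S$-loop with $S\in\mathcal F$ starts at time $t$, put $F_t=\kappa/\kappa_S(X_t)$. Otherwise put $F_t=0$. Then $0\le F_t\le1$ and
$$E(F_t\mid X_t)=f(X_t),\qquad f=\kappa|\mathcal F|1_{\Omega_0}.$$
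Let $\mu=\Pi(f)$, $T'=rT-D\ge T/2$ and $N=\sum_{t=0}^{T'-1}F_t$. By (14) and (19),
$$\log(T'\mu)\ge-2\delta x+k\log(p/s)-\tfrac32k\log(s/k)+\log\Pi_*(\Omega_0)-o(x).$$

If $k\ge s/\lambda^2$, then $k\log(s/k)=o(x)$, and we use the first bound in (17). Otherwise we use the second bound in (17), together with
$$k\log(p/s^{5/2})\ge\tfrac12k\log p\ge(\alpha/2-o(1))x.$$
In both cases $\log(T'\mu)\ge(\epsilon\alpha/6-o(1))x$. Hence $gT'\mu\to\infty$ for large $K$.

Two loops cannot start fewer than $D$ steps apart. Since each ends at its starting state, $E(F_tF_{t+D+i})=\langle f,\mathsf P^if\rangle\ge0$ for $i\ge0$. It follows that
$$EN^2\le2T'\mu+E\Big\{\sum_{t=0}^{T'-1}f(X_t)\Big\}^2.$$
Apply (16) to $f-\mu1_\Omega/\Pi(\Omega)$, whose squared norm is at most $\mu$. The last expectation is then at most
$$\big\{T'\mu/\Pi(\Omega)+C\sqrt{T'\mu/g}\big\}^2=(1+o(1))(T'\mu)^2.$$
Since $EN=T'\mu$, we have $N/(T'\mu)\to1$ in probability.

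**Step 4: Most loops are the only visit to their model.** Let $Q$ be the first-return kernel on $\Omega$. It preserves $\Pi_*$ and has the form $U/3+2Q'/3$, where $Q'$ is also a Markov kernel preserving $\Pi_*$. Its norm on mean-zero functions is therefore at most $1-g$.

Let $v_S(\beta)$ be the probability that the chain started at $\beta\in\Omega$ visits $S$ before returning to $\Omega$. Kac's occupation formula gives $\Pi_*(v_S)\le\Pi(S)/\Pi(\Omega)\le2\Pi(S)$.

Start from $\nu=\Pi_*(\cdot\mid\Omega_0)$, whose density has $L^2(\Pi_*)$ norm $\Pi_*(\Omega_0)^{-1/2}$. The probability of visiting $S$ within $rT$ steps is at most
$$\sum_{i<rT}\nu Q^iv_S\le2rT\Pi(S)+g^{-1}\Big\{\frac{2\Pi(S)}{\Pi_*(\Omega_0)}\Big\}^{1/2}.\tag{20}$$
The first term tends to zero uniformly on $\mathcal F$. By (14) and (17), the second is at most $2n^3e^{-(1-\alpha)x/2}$. This also tends to zero for large $K$.

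Call an $S$-loop *spoiled* if the chain visits $S$ outside that loop during $[0,rT]$. Under the weights $F_t$, the starting state of an $S$-loop has law $\nu$, and so does its final state. The Markov property therefore bounds the weighted proportion spoiled by later visits by (20). Reversibility gives the same bound for earlier visits. The expected total weight of spoiled loops is thus $o(T'\mu)$.

By Step 3, an unspoiled loop exists with probability tending to one. Its model is recorded at least $m$ times, always with the score in (18). By Step 1, this is smaller than the recorded average score of $S^*$. Hence $\hat S_T\ne S^*$. ∎

## References

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2024), "Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles," *Annals of Applied Probability*, 34; arXiv:2211.08959.

Ascolani, F., Lavenant, H., and Zanella, G. (2024), "Entropy contraction of the Gibbs sampler under log-concavity," preprint.

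Barber, R. F. and Drton, M. (2015), "High-dimensional Ising model selection with Bayesian information criteria," *Electronic Journal of Statistics*, 9, 567–607.

Baxendale, P. H. (2005), "Renewal theory and computable convergence rates for geometrically ergodic Markov chains," *Annals of Applied Probability*, 15, 700–738.

Chen, J. and Chen, Z. (2008), "Extended Bayesian information criteria for model selection with large model spaces," *Biometrika*, 95, 759–771.

Chen, J. and Chen, Z. (2012), "Extended BIC for small-n-large-P sparse GLM," *Statistica Sinica*, 22, 555–574.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004), "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *Journal of Functional Analysis*, 214, 410–427.

Green, P. J. (1995), "Reversible jump Markov chain Monte Carlo computation and Bayesian model determination," *Biometrika*, 82, 711–732.

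Heck, D. W., Overstall, A. M., Gronau, Q. F., and Wagenmakers, E.-J. (2019), "Quantifying uncertainty in transdimensional Markov chain Monte Carlo using discrete Markov models," *Statistics and Computing*, 29, 631–643.

Lee, J., Chae, M., and Martin, R. (2025), "Advances in Bayesian model selection consistency for high-dimensional generalized linear models," arXiv:2408.04359.

Li, H. and Lu, X. (2026), "Bernstein–von Mises theorem for sparse generalized linear models," arXiv:2605.27137.

Liang, F., Song, Q., and Yu, K. (2013), "Bayesian subset modeling for high-dimensional generalized linear models," *Journal of the American Statistical Association*, 108, 589–606.

Raftery, A. E., Newton, M. A., Satagopan, J. M., and Krivitsky, P. N. (2007), "Estimating the integrated likelihood via posterior simulation using the harmonic mean identity," in *Bayesian Statistics 8*, Oxford University Press.

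Smith, J. E. and Winkler, R. L. (2006), "The optimizer's curse: skepticism and postdecision surprise in decision analysis," *Management Science*, 52, 311–322.

Xue, J., Luo, Y., and Liang, F. (2017), "Average (E)BIC-like criteria for Bayesian model selection," manuscript.

Yang, Y., Wainwright, M. J., and Jordan, M. I. (2016), "On the computational complexity of high-dimensional Bayesian variable selection," *Annals of Statistics*, 44, 2497–2532.

Zhu, L. and Carlin, B. P. (2000), "Comparing hierarchical models for spatio-temporally misaligned data using the deviance information criterion," *Statistics in Medicine*, 19, 2265–2278.
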